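# Does One More Particle Always Tighten the Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential latent variable models are often trained by maximising the expected logarithm of a particle filter's likelihood estimate, a lower bound known as FIVO or variational SMC. Its importance sampling counterpart is known to improve with every added sample. We determine when the same holds for particles. The answer depends on the memory $\tau$ of the filter, and not on the length of the sequence. Under a standard bound on likelihood ratios, every added particle tightens the bound once there are $\tau^{1+o(1)}$ of them. For strongly mixing models, a single threshold therefore works for all sequence lengths. The exponent is optimal: there are models whose bound strictly deteriorates all the way from one particle to $\tau$ particles. Finally, when resampling is triggered by the effective sample size, we show that monotonicity can fail for four out of five large numbers of particles.

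## 1. Introduction

Particle filters (Gordon et al., 1993) approximate the law of a hidden process by a population of simulations, which are repeatedly weighted and resampled. They also return an unbiased estimate $\hat Z_N$ of the likelihood $Z$, where $N$ is the number of particles. By Jensen's inequality,
$$L_N=\mathbb E[\log \hat Z_N]\le \log Z .$$
Maddison et al. (2017), Naesseth et al. (2018) and Le et al. (2018) proposed $L_N$ as a training objective for sequential generative models. We call it the *filtering objective*.

Without resampling, $L_N$ is the importance weighted bound of Burda et al. (2016), who proved that $L_{N+1}\ge L_N$ for every $N$. This guarantee is a basic justification for spending more computation. Its proof uses that the estimate is an average of exchangeable terms, a structure that resampling destroys. To our knowledge, the corresponding question for particle filters has remained open: **when does a filter with $N+1$ particles give a tighter bound than a filter with $N$ particles?**

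### 1.1 A motivating example: two contradictory observations

Consider a hidden sign that stays constant for $T$ steps. Nothing informative is observed until the last two steps, which provide weak and opposite pieces of evidence, each of strength $\theta$. We show in Section 4.1 that, as $\theta\to0$,
$$\log Z-L_N=\frac{\theta^2}{2N}\Big(1-\frac1N\Big)^{T-1}+O(\theta^3).\tag{1}$$
For $T=10$, the coefficient of $\theta^2/2$ behaves as follows.

| $N$ | 1 | 2 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|
| coefficient | 0 | 0.0010 | 0.0268 | 0.0387 | 0.0315 | 0.0091 |

The gap widens up to $N=T$ and then shrinks. Two effects compete here. An extra particle reduces the sampling error of each generation, but it also changes the distribution from which later generations are drawn. We will show that the first effect wins once $N$ is somewhat larger than the number of generations that the filter remembers.

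### 1.2 Summary and organisation of the paper

Section 2 defines a likelihood ratio bound $\kappa$, the memory $\tau\in[1,T]$, and the asymptotic relative variance $V$ of the likelihood estimate. Our results are the following.

- **Above the memory, every particle helps** (Section 3). For every $\varepsilon>0$ and all $N\ge C(\kappa,\varepsilon)\tau^{1+\varepsilon}$, the gain $L_{N+1}-L_N$ is within a factor of two of $V/(2N(N+1))$ (Theorem 6). For strongly mixing models, the threshold does not depend on $T$ (Corollary 7).
- **Below the memory, every particle can hurt** (Section 4.1). It can happen that $L_1>L_2>\dots>L_\tau$, with $\kappa$ arbitrarily close to one (Theorem 8).
- **The estimates need not be ordered in the convex order**, however many particles are used (Proposition 9). So the classical argument for importance sampling has no direct analogue.
- **Adaptive resampling can prevent monotonicity forever** (Section 4.3). In nondegenerate models, this happens only when a limiting effective sample size ties with the resampling threshold (Theorem 10).

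### 1.3 Related works: monotone bounds and particle expansions

The theorem of Burda et al. (2016) is an instance of an inequality of Marshall and Proschan (1965) for convex functions of exchangeable averages. Mattei and Frellsen (2022) developed this connection, and Andrieu and Vihola (2016) used the convex order to compare pseudo-marginal algorithms. Chen et al. (2021) state a monotonicity property for a different sequential objective, built from estimates of one-step predictive likelihoods.

For the filtering objective itself, Maddison et al. (2017) established consistency and related the gap to the variance of $\hat Z_N$ to first order. Cérou et al. (2011) bounded that variance, and Bérard et al. (2014) found the limit law of $\log\hat Z_N$ when $N$ is proportional to $T$. These results do not resolve a difference of order $N^{-2}$.

The closest technical works are the expansions of particle measures in powers of $1/N$ by Del Moral et al. (2009, 2016). Such expansions can be used to study a fixed model as $N\to\infty$. Our question needs two further properties. The errors must be controlled when $T$ is arbitrarily larger than $N$. They must also be proportional to $V$, which can be arbitrarily small for a well-trained proposal.

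Our proofs use the standard decomposition of particle errors along the filtering flow (Del Moral, 2004), and iterate it in the manner of weak error expansions (Chassagneux et al., 2022). We take the leave-one-out argument for strict improvement, which underlies Lemmas 2 and 3, from Mattei and Garreau (2025), who used it for ensembles. They also discuss how ties break the monotonicity of binomial tails, an effect going back to Condorcet that we use in Theorem 10.

## 2. Background, notations, and examples

### 2.1 The particle filter

We write $\gamma(f)=\int f\,d\gamma$. A model consists of measurable spaces $E_1,\dots,E_T$, a law $\pi_1$ on $E_1$, Markov kernels $M_t$ from $E_{t-1}$ to $E_t$, and weights $G_t:E_t\to(0,\infty)$. For convenience, $E_{T+1}$ is a single point. For $1\le t\le s\le T+1$, let
$$Q_{t+1}(x,dy)=G_t(x)M_{t+1}(x,dy),\qquad Q_{t,s}=Q_{t+1}\cdots Q_s,$$
$$\psi_{t,s}=Q_{t,s}1,\qquad \Phi_{t,s}(\gamma)=\frac{\gamma Q_{t,s}}{\gamma(\psi_{t,s})},$$
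where $Q_{t,t}$ is the identity. The exact predictive laws are $\pi_s=\Phi_{1,s}(\pi_1)$, and the likelihood is $Z=\pi_1(\psi_{1,T+1})$.

The particle filter starts from $\hat\pi_1=\pi_1$. At time $t$, it draws $N$ conditionally independent particles from $\hat\pi_t$, forms their empirical measure $\hat\eta_t$, and sets $\hat\pi_{t+1}=\Phi_{t,t+1}(\hat\eta_t)$. It returns
$$\hat Z_N=\prod_{t=1}^T\hat\eta_t(G_t).$$
This is multinomial resampling at every step. The framework covers the following cases.

**State-space models** have transition densities $f_t(z_t|z_{t-1})$, observation likelihoods $g_t(z_t)$ and proposal densities $q_t(z_t|z_{t-1})$, all positive. We take $x_t=(z_{t-1},z_t)$ and $G_t=f_tg_t/q_t$.

**Non-Markov models**, such as recurrent networks with latent variables, are obtained by letting $x_t$ be the whole latent history.

**Fixed resampling schedules** are obtained by merging the steps between two resampling times into one.

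### 2.2 How much does a filter remember?

We make one assumption throughout.

**Assumption 1 (bounded likelihood ratios).** *There is $\kappa<\infty$ such that $\psi_{t,s}(x)\le\kappa\,\psi_{t,s}(x')$ for all $t<s\le T+1$ and all $x,x'\in E_t$.*

It holds for some $\kappa$ whenever each weight is bounded above and away from zero.

For $t<s$, let $\beta_{t,s}$ be the smallest $\beta\in[0,1]$ such that, as measures,
$$\Phi_{t,s}(\delta_x)\le(1+\beta)\,\Phi_{t,s}(\delta_{x'})\qquad\text{for all }x,x'\in E_t .$$
If there is no such $\beta$, we set $\beta_{t,s}=1$. This number measures how much the state at time $t$ still matters at time $s$. The **memory** of the filter is
$$\tau=1+\max_{s\le T}\sum_{t<s}\beta_{t,s}.$$
We always have $\tau\le T$, so no forgetting is assumed.

Finally, let
$$h_t=\frac{\psi_{t,T+1}}{\pi_t(\psi_{t,T+1})}\in[1/\kappa,\kappa],\qquad v_t=\operatorname{Var}_{\pi_t}(h_t),\qquad V=\sum_{t=1}^Tv_t .$$
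The number $V$ is the usual asymptotic variance of $\sqrt N(\hat Z_N/Z-1)$.

Unless stated otherwise, $C$ denotes a constant that depends only on $\kappa$ and on the integers $k$ or $r$ in the statement at hand. It may change from line to line, and it never depends on $N$, $T$, $\tau$ or $V$.

## 3. Particles help once they outnumber the memory

For a function $F$ of a probability measure, define the *sampling operator*
$$B_NF(\eta)=\mathbb E\Big[F\Big(\frac1N\sum_{i=1}^N\delta_{X_i}\Big)\Big],\qquad X_1,\dots,X_N\ \text{i.i.d. with law }\eta .$$
We write $I$ for the identity operator. When $F$ is defined on laws on $E_s$, we write $\langle F\rangle_N$ for the expectation of $F(\hat\pi_s)$ under the filter with $N$ particles.

### 3.1 Warm-up: the gap is a sum of Jensen gaps

Let $d(z)=z-1-\log z$ and $H_s(\eta)=d(\eta(h_s))$.

**Lemma 1 (decomposition of the gap).** *For every $N\ge1$,*
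$$\log Z-L_N=\sum_{s=1}^T\big\langle (B_N-I)H_s\big\rangle_N .\tag{2}$$

*Proof.* We have $\hat\eta_s(\psi_{s,T+1})=\hat\eta_s(G_s)\,\hat\pi_{s+1}(\psi_{s+1,T+1})$. Multiplying over $s$ gives
$$\frac{\hat Z_N}{Z}=\prod_{s=1}^T\frac{\hat\eta_s(h_s)}{\hat\pi_s(h_s)} .$$
Take logarithms and expectations. Since $\hat\eta_s(h_s)$ has conditional mean $\hat\pi_s(h_s)$, we may replace $-\log$ by $d$. ∎

The number of particles appears twice in each term of (2), once in $B_N$ and once in $\langle\cdot\rangle_N$. These are the two effects of Section 1.1, and we treat them in turn.

### 3.2 A single generation always improves

**Lemma 2 (gain in one generation).** *Let $Y_1,Y_2,\dots\in[1/\kappa,\kappa]$ be i.i.d. with mean one and variance $v$, and let $\bar Y_N$ be the average of the first $N$. Then $\mathbb E\,d(\bar Y_N)\ge\mathbb E\,d(\bar Y_{N+1})$, and*
$$\Big|\mathbb E\,d(\bar Y_N)-\mathbb E\,d(\bar Y_{N+1})-\frac{v}{2N(N+1)}\Big|\le \frac{Cv}{N^{5/2}} .$$

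*Proof.* Let $\Delta=\bar Y_N-\bar Y_{N+1}=(\bar Y_N-Y_{N+1})/(N+1)$. The $N+1$ leave-one-out means average to $\bar Y_{N+1}$, so exchangeability gives $\mathbb E[d'(\bar Y_{N+1})\Delta]=0$. By Taylor's formula, the difference of expectations equals $\frac12\mathbb E[\xi^{-2}\Delta^2]\ge0$, with $\xi$ between $\bar Y_N$ and $\bar Y_{N+1}$.

Now $\mathbb E\Delta^2=v/(N(N+1))$ and $|\xi^{-2}-1|\le C(|\bar Y_N-1|+1/N)$. Conditioning on $Y_1,\dots,Y_N$, the error is at most
$$\frac C{N^2}\,\mathbb E\Big[\Big(|\bar Y_N-1|+\frac1N\Big)\big(v+(\bar Y_N-1)^2\big)\Big]\le\frac{Cv}{N^{5/2}} .\qquad∎$$

A Jensen gap of order $v/N$ thus shrinks by a fraction of about $1/N$. To conclude, we must show that the earlier generations change it by a smaller fraction.

### 3.3 How much does one particle disturb the later generations?

We work with a class of functionals that is stable under the operations of the filter. Let $\mathcal A(E)$ be the linear span of the maps
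$$\gamma\mapsto\frac{\gamma^{\otimes p}(f)}{\gamma(g)^p}\qquad\text{and}\qquad\gamma\mapsto\log\frac{\gamma(g')}{\gamma(g)},$$
defined on nonzero finite positive measures on $E$. Here $p\ge1$, the function $f$ is bounded and measurable on $E^p$, and $g,g'$ are measurable and bounded above and away from zero.

These functionals are bounded and invariant under scaling of $\gamma$. We extend any function of a probability measure by the same invariance. Three facts follow from the definition:

- $H_s\in\mathcal A(E_s)$.
- If $F\in\mathcal A(E_s)$, then $B_NF\in\mathcal A(E_s)$ and $F\circ\Phi_{t,s}\in\mathcal A(E_t)$.
- $B_NF\to F$ pointwise, by the law of large numbers for V-statistics and bounded convergence.

The derivatives
$$D^jF(\gamma)[\mu_1,\dots,\mu_j]=\partial_{u_1}\cdots\partial_{u_j}F\Big(\gamma+\sum_iu_i\mu_i\Big)\Big|_{u=0}$$
exist and are multilinear in the $\mu_i$. We measure them against a weight function, which is what makes our errors proportional to $V$.

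**Definition (weighted norms).** A bounded measurable function $a\ge0$ *controls $F$ to order $k$* if, for all $0\le j\le k$ and all probability measures $\eta,\mu_1,\dots,\mu_j$,
$$\big|D^jF(\eta)[\mu_1,\dots,\mu_j]\big|\le\eta(a)+\sum_{i=1}^j\mu_i(a).$$
For $F\in\mathcal A(E_t)$, we let $\|F\|_k$ be the infimum of $\pi_t(a)$ over such functions $a$.

Write $|\gamma|=\gamma(1)$ and $\bar\gamma=\gamma/|\gamma|$. By scaling, control by $a$ gives, for nonzero positive measures,
$$\big|D^jF(\gamma)[\mu_1,\dots,\mu_j]\big|\le\Big(\bar\gamma(a)+\sum_i\bar\mu_i(a)\Big)\prod_i\frac{|\mu_i|}{|\gamma|}.\tag{3}$$

As a first example, take $U(\gamma)=\bar\gamma(f)$. Direct differentiation at probability measures gives
$$\big|D^jU(\eta)[\mu_1,\dots,\mu_j]\big|\le j!\,w,\qquad w=|\eta(f)|+\sum_i|\mu_i(f)| .\tag{4}$$
Now choose $f=h_s-1$, so that $w\le C$. We have $d(z)=(z-1)^2e(z)$ with $e$ smooth on $(0,\infty)$, and hence $H_s=U^2e(1+U)$. The product and chain rules bound the derivatives of $H_s$ up to order $k$ by $Cw^2$. By Cauchy–Schwarz, $C(h_s-1)^2$ controls $H_s$, so
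$$\|H_s\|_k\le Cv_s .\tag{5}$$

The next two lemmas describe how sampling and filtering act on these norms. They are proved in Appendices A and B.

**Lemma 3 (one more particle).** *For $F\in\mathcal A(E_t)$, $k\ge0$ and $N\ge\max(1,2k)$,*
$$\|(B_{N+1}-B_N)F\|_k\le\frac{C}{N^2}\|F\|_{k+2},\qquad\|(B_N-I)F\|_k\le\frac CN\|F\|_{k+2}.$$

**Lemma 4 (forgetting).** *For $F\in\mathcal A(E_s)$ and $t<s\le T$, let $F_t=F\circ\Phi_{t,s}-F(\pi_s)$. Then, for every $k\ge0$,*
$$\|F_t\|_k\le C\beta_{t,s}\|F\|_{k+1}.$$

Together they bound the effect of adding one particle to every generation at once.

**Proposition 5 (sensitivity to the number of particles).** *Let $r\ge0$ be an integer and $N\ge C\tau$. For all $s\le T$ and $F\in\mathcal A(E_s)$:*

1. $|\langle F\rangle_N|\le2\|F\|_0$;
2. $|\langle F\rangle_N-F(\pi_s)|\le C\,\dfrac\tau N\,\|F\|_3$;
3. $|\langle F\rangle_{N+1}-\langle F\rangle_N|\le C\Big(\dfrac{\tau}{N^2}+\Big(\dfrac\tau N\Big)^r\Big)\|F\|_{3r}$.

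*Proof.* Since $\Phi_{t+1,s}(\hat\pi_{t+1})=\Phi_{t,s}(\hat\eta_t)$, telescoping gives
$$F(\hat\pi_s)-F(\pi_s)=\sum_{t<s}\big(F_t(\hat\eta_t)-F_t(\hat\pi_t)\big).$$
Taking expectations,
$$\langle F\rangle_N=F(\pi_s)+\sum_{t<s}\big\langle(B_N-I)F_t\big\rangle_N .\tag{6}$$
Lemmas 3 and 4 and the definition of $\tau$ give
$$\sum_{t<s}\|(B_N-I)F_t\|_k\le\frac{C\tau}{N}\|F\|_{k+3},\qquad\sum_{t<s}\|(B_{N+1}-B_N)F_t\|_k\le\frac{C\tau}{N^2}\|F\|_{k+3}.\tag{7}$$

*Part 1.* It suffices to show that $\mathbb E\,\hat\pi_s(a)\le2\pi_s(a)$ for every bounded measurable $a\ge0$. We use induction on $s$, the case $s=1$ being immediate. Take $F(\gamma)=\bar\gamma(a)$, for which $\|F\|_3\le6\pi_s(a)$ by (4). Part 1 at the times $t<s$, together with (6) and (7), gives
$$\mathbb E\,\hat\pi_s(a)\le\Big(1+\frac{C\tau}N\Big)\pi_s(a).$$
The constant does not depend on $s$, so the induction closes when $N\ge C\tau$.

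*Part 2.* Apply Part 1 to each term of (6), then use (7) with $k=0$.

*Part 3.* We use induction on $r$, simultaneously for all $s$. The case $r=0$ follows from Part 1. Subtracting (6) for $N$ from (6) for $N+1$ gives
$$\langle F\rangle_{N+1}-\langle F\rangle_N=\sum_{t<s}\big\langle(B_{N+1}-B_N)F_t\big\rangle_{N+1}+\sum_{t<s}\Big(\big\langle(B_N-I)F_t\big\rangle_{N+1}-\big\langle(B_N-I)F_t\big\rangle_N\Big).$$
By Part 1 and (7), the first sum is at most $C\tau N^{-2}\|F\|_3$ in absolute value. By the induction hypothesis and (7) with $k=3r$, the second is at most
$$C\Big(\frac\tau{N^2}+\Big(\frac\tau N\Big)^r\Big)\frac\tau N\,\|F\|_{3r+3}$$
in absolute value. Since $\tau\le N$, this proves the claim for $r+1$. ∎

### 3.4 Monotonicity of the filtering objective

**Theorem 6 (monotonicity above the memory).** *For every integer $r\ge2$ and all $N\ge C\tau$,*
$$\big|2N(N+1)(L_{N+1}-L_N)-V\big|\le CV\Big(\frac1{\sqrt N}+\frac\tau N+\frac{\tau^r}{N^{r-1}}\Big).\tag{8}$$
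*Consequently, for every $\varepsilon>0$ there is a constant $C(\kappa,\varepsilon)$ such that, for all $N\ge C(\kappa,\varepsilon)\,\tau^{1+\varepsilon}$,*
$$\frac{V}{4N(N+1)}\le L_{N+1}-L_N\le\frac{V}{N(N+1)}.\tag{9}$$
*In particular, $L_N$ is nondecreasing beyond this threshold, and strictly increasing if $V>0$.*

*Proof.* By Lemma 1,
$$L_{N+1}-L_N=\sum_s\big\langle(B_N-B_{N+1})H_s\big\rangle_{N+1}+\sum_s\Big(\big\langle(B_N-I)H_s\big\rangle_N-\big\langle(B_N-I)H_s\big\rangle_{N+1}\Big).$$
By Lemma 3 and (5),
$$\|(B_N-B_{N+1})H_s\|_3\le \frac{Cv_s}{N^2},\qquad\|(B_N-I)H_s\|_{3r}\le \frac{Cv_s}{N}.$$

Part 2 of Proposition 5 shows that the $s$-th term of the first sum is within $Cv_s\tau/N^3$ of $(B_N-B_{N+1})H_s(\pi_s)$. By Lemma 2, the latter is within $Cv_sN^{-5/2}$ of $v_s/(2N(N+1))$.

Part 3 bounds the absolute value of the $s$-th term of the second sum by
$$\frac{Cv_s}{N}\Big(\frac\tau{N^2}+\Big(\frac\tau N\Big)^r\Big).$$
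Summing over $s$ proves (8).

For (9), take $r=1+\lceil1/\varepsilon\rceil$. If $N\ge A\tau^{1+\varepsilon}$ with $A\ge1$, the bracket in (8) is at most $3/\sqrt A$. For $A$ large enough, the right-hand side of (8) is thus at most $V/2$. ∎

The theorem does not require $\hat Z_N$ to be close to $Z$. The gap, of order $V/N$, may be arbitrarily large. Under the classical strong mixing condition, the horizon disappears from the threshold altogether.

**Corollary 7 (one threshold for all sequence lengths).** *For every $\rho\ge1$ there is an integer $N_0(\rho)$ with the following property. Consider any state-space model, of any length, such that*
$$f_t(z|z')\le\rho f_t(z|z'')\qquad\text{and}\qquad G_t(x)\le\rho\,G_t(x')$$
*for all $t$ and all arguments. Then (9) holds for every $N\ge N_0(\rho)$.*

The proof, in Appendix C, checks that one may take $\kappa=\rho^2$ and that $\tau\le2+\rho^4$. Because the threshold is uniform, monotonicity survives averaging over a data set. It also survives maximising over any family of models and proposals that share the same $\rho$.

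## 4. When does monotonicity fail?

### 4.1 Below the memory, every particle can hurt

We formalise the example of Section 1.1. Let $T\ge2$ and $\theta\in(0,1)$. Take $E_t=\{-1,1\}$, let $\pi_1$ be uniform, and let $M_2,\dots,M_T$ be identity kernels. The weights are
$$G_t=1\quad(t\le T-2),\qquad G_{T-1}(x)=1+\theta x,\qquad G_T(x)=1-\theta x .\tag{10}$$
Here $\kappa=(1+\theta)/(1-\theta)$. Moreover, $\beta_{t,s}=1$ for all $t<s\le T$, so $\tau=T$.

**Theorem 8 (deterioration below the memory).** *For every $T\ge2$ and all sufficiently small $\theta>0$, the model (10) satisfies $L_1>L_2>\dots>L_\tau$.*

*Proof.* The product $G_{T-1}G_T$ is constant, so $h_t=1$ for $t<T$, and only the last term of (2) remains. Let $m_t$ be the mean of $\hat\eta_t$. The mean of $\hat\pi_T$ is
$$m=\frac{m_{T-1}+\theta}{1+\theta m_{T-1}}=m_{T-1}+O(\theta).$$
Given the past, $m_T$ has mean $m$ and variance $(1-m^2)/N$. Therefore
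$$\log Z-L_N=\mathbb E\big[\log(1-\theta m)-\log(1-\theta m_T)\big]=\frac{\theta^2}{2N}\,\mathbb E[1-m_{T-1}^2]+O(\theta^3).$$
The first $T-1$ generations are drawn without selection. Setting $m_0=0$, we thus have $\mathbb E[1-m_t^2]=(1-1/N)\,\mathbb E[1-m_{t-1}^2]$ for $t\le T-1$. This proves (1).

The function $u\mapsto u(1-u)^{T-1}$ is strictly decreasing on $[1/T,1]$. So the leading term of (1) is strictly increasing over $N=1,\dots,T$. These finitely many strict inequalities persist for small $\theta$. ∎

For every fixed $\kappa>1$, Theorems 6 and 8 show that the worst-case threshold for monotonicity is $\tau^{1+o(1)}$.

### 4.2 Why is the convex order not enough?

For importance sampling, $\mathbb E\,\varphi(\hat Z_N)$ is nonincreasing in $N$ for every convex $\varphi$. One might hope that Theorem 6 reflects a similar ordering for large $N$. This is not the case.

**Proposition 9 (no convex order).** *Consider the model (10) with $T=2$ and any $\theta\in(0,1)$. For every pair $N<N'$, there is a convex function $\varphi$ such that $\mathbb E\,\varphi(\hat Z_{N'})>\mathbb E\,\varphi(\hat Z_N)$.*

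*Proof.* We have $\hat Z_N=(1+\theta m_1)(1-\theta m_2)$. If $m_1=1$, then $\hat Z_N=1-\theta^2$. Otherwise $m_1\le1-2/N$, and the event $\{m_1=1-2/N,\ m_2=-1\}$ has positive probability. The largest possible value of $\hat Z_N$ is therefore
$$z_N=(1+\theta)(1+\theta-2\theta/N),$$
which is strictly increasing in $N$. Take $\varphi(z)=\max(z-z_N,0)$. ∎

### 4.3 What happens with adaptive resampling?

In practice, and in Maddison et al. (2017), resampling is often triggered by the data. The particles carry normalised weights $W_i$ from step to step, and $\hat Z_N$ is the product of the weighted averages of the $G_t$. When the *effective sample size* $1/\sum_iW_i^2$ falls below $N/2$, the particles are resampled and the weights are reset to $1/N$. We denote the resulting objective by $L_N^{\rm ess}$.

This rule has a deterministic *limiting schedule* (Del Moral et al., 2012), defined as follows. Suppose the last resampling took place at time $u$, with $u=0$ initially. Run the chain with kernels $M_t$ from $X_{u+1}\sim\pi_{u+1}$, and let $w_t=\prod_{j=u+1}^tG_j(X_j)$. The next resampling time is the first $t<T$ at which
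$$e_t=\frac{(\mathbb E\,w_t)^2}{\mathbb E[w_t^2]}<\frac12 .$$
We say that there is a *tie* if one of the values $e_t$ met along the way equals $1/2$.

**Theorem 10 (adaptive resampling).**

1. *If there is no tie, and $V>0$ for the limiting schedule, then $L_N^{\rm ess}$ is strictly increasing for all large $N$.*
2. *There is a model with $T=2$, $\tau=1$ and $\kappa=6$ such that, as $N\to\infty$ along the integers not divisible by five,*
$$L_{N+1}^{\rm ess}-L_N^{\rm ess}\sim-\frac{1}{16\sqrt{2\pi}\,N^{3/2}} .$$

The proof is in Appendix D. At a tie, the probability of resampling can oscillate with $N$ by an amount of order $N^{-1/2}$. Resampling changes the objective by an amount of order $1/N$. The product of the two exceeds the gain of order $N^{-2}$ brought by one more particle.

## 5. Conclusion

One more particle does not always tighten the filtering objective. With a fixed resampling schedule and bounded likelihood ratios, it does so beyond a threshold governed by the memory of the filter, and we have identified the exponent of that threshold.

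### 5.1 Practical guidelines

For a model that forgets quickly, long sequences are no obstacle to monotonicity. On the other hand, a bound that drops when particles are added need not indicate an implementation error. It can be caused by persistent latent variables, or by an effective sample size that sits at the resampling threshold.

### 5.2 Future work

Our upper and lower thresholds differ by a factor of order $\tau^\varepsilon$, and we have not optimised the dependence on $\kappa$. We expect that a constant multiple of $\tau$ suffices, but we have not proved it. Unbounded weights, as in many Gaussian models, and non-multinomial resampling are also outside the scope of our results.

## Appendix A. Proof of the lemma on one more particle (Lemma 3)

Let $a$ control $F$ to order $k+2$. We show that $Ca/N^2$ controls $(B_N-B_{N+1})F$ to order $k$.

**A leave-one-out identity.** Let $X_1,X_2,\dots$ be i.i.d. with law $\eta$, and let $S_n=\sum_{i\le n}\delta_{X_i}$. Taylor's formula at $S=S_{N+1}$ gives
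$$F(S-\delta_{X_i})=F(S)-DF(S)[\delta_{X_i}]+\int_0^1u\,D^2F(S-\delta_{X_i}+u\delta_{X_i})[\delta_{X_i},\delta_{X_i}]\,du .$$
By scale invariance, $\sum_iDF(S)[\delta_{X_i}]=DF(S)[S]=0$. Averaging over $i$ and taking expectations, we obtain
$$(B_N-B_{N+1})F(\eta)=\mathbb E\,K(X_{N+1};S_N),\qquad K(x;S)=\int_0^1u\,D^2F(S+u\delta_x)[\delta_x,\delta_x]\,du .\tag{11}$$

**Differences of $K$.** Let $\nabla_yK(x;S)=K(x;S+\delta_y)-K(x;S)$. For $0\le m\le k$, the difference $\nabla_{y_1}\cdots\nabla_{y_m}K(x;S)$ is the integral over $(u,w)\in[0,1]^{m+1}$ of
$$u\,D^{m+2}F\Big(S+u\delta_x+\sum_iw_i\delta_{y_i}\Big)[\delta_x,\delta_x,\delta_{y_1},\dots,\delta_{y_m}].$$
The base point has mass at least $|S|$. Its normalisation is a mixture of $\bar S$, $\delta_x$ and the $\delta_{y_i}$. So (3) yields
$$\big|\nabla_{y_1}\cdots\nabla_{y_m}K(x;S)\big|\le\frac{3}{|S|^{m+2}}\Big(\bar S(a)+a(x)+\sum_ia(y_i)\Big).\tag{12}$$

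**Differentiating in $\eta$.** The expectation in (11) is a multilinear form evaluated at $(\eta,\dots,\eta)$. It has one slot for the argument $x$ of $K$, and $N$ slots for the points of $S_N$.

Fix probability measures $\mu_1,\dots,\mu_j$ with $j\le k$, and put $\nu_i=\mu_i-\eta$. The normalisation of $\eta+\sum_iu_i\mu_i$ is $\eta+\sum_iw_i\nu_i$, where $w_i=u_i/(1+\sum_lu_l)$. By the chain rule, the derivative to be bounded is a linear combination of partial derivatives in $w$ at zero, of orders $l\le j$. The coefficients depend only on $j$.

A partial derivative of order $l$ is a sum over the ways of placing $l$ measures $\nu_i$, possibly repeated, in distinct slots. All other slots hold $\eta$. Suppose that $m\in\{l-1,l\}$ of these measures fall in the slots of $S_N$. There are at most $(l+1)N^m$ such placements.

Each $\nu_i$ has total mass zero. We may therefore replace the integrand by $\nabla_{y_1}\cdots\nabla_{y_m}K(x;S_{N-m})$, where $y_1,\dots,y_m$ are the variables in those slots. We now use (12), together with $N-m\ge N/2$ and the fact that the total variation measure of $\nu_i$ is at most $\mu_i+\eta$. Each placement contributes at most
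$$\frac C{N^{m+2}}\Big(\eta(a)+\sum_i\mu_i(a)\Big)$$
in absolute value. Summing over placements proves the first inequality.

**The second inequality.** Since $B_nF\to F$, we have $(B_N-I)F=\sum_{n\ge N}(B_n-B_{n+1})F$. Restrict this series to the measures $\eta+\sum_iu_i\mu_i$ with $u\in[0,1]^j$. By the bound just proved and (3), it converges uniformly together with its derivatives up to order $k$. It can thus be differentiated term by term, and its sum is controlled by $\sum_{n\ge N}Ca/n^2\le2Ca/N$. ∎

## Appendix B. Proof of the forgetting lemma (Lemma 4)

We drop the indices $t,s$ from $Q$, $\psi$, $\Phi$ and $\beta$. Let $a$ control $F$ to order $k+1$, and let $\eta,\mu_1,\dots,\mu_j$ be probability measures with $j\le k$. By scale invariance, $F(\Phi(\gamma))=F(\gamma Q)$, so
$$D^j(F\circ\Phi)(\eta)[\mu_1,\dots,\mu_j]=D^jF(\eta Q)[\mu_1Q,\dots,\mu_jQ].\tag{13}$$

**Case $\beta=1$.** We have $|\mu_iQ|/|\eta Q|\le\kappa$. Also, $\Phi(\mu)(a)\le\mu(Qa)/\inf\psi$ for every probability measure $\mu$, and $|F(\pi_s)|\le\pi_s(a)$. By (3), the function $\kappa^kQa/\inf\psi+\pi_s(a)$ controls $F_t$ to order $k$. Since $\pi_t(Qa)=\pi_t(\psi)\,\pi_s(a)$, its integral under $\pi_t$ is at most $(\kappa^{k+1}+1)\pi_s(a)$.

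**Case $\beta=0$.** The map $\Phi$ is constant, so $F_t=0$.

**Case $0<\beta<1$.** Both $\Phi(\mu)$ and $\pi_s$ are mixtures of the measures $\Phi(\delta_x)$. Hence
$$\frac{\pi_s}{1+\beta}\le\Phi(\mu)\le(1+\beta)\pi_s .$$
Write $\mu Q=\mu^\circ+\mu'$, where $\mu^\circ=\mu(\psi)\pi_s/(1+\beta)$. Then $\mu'$ is a positive measure of mass $\beta|\mu^\circ|$, and its normalisation is at most $(2+\beta)\pi_s\le3\pi_s$. Moreover, $|\mu_i^\circ|\le\kappa|\eta^\circ|$.

Expand (13) by multilinearity. By (3), every term that contains some direction $\mu_i'$ is at most $C\beta\pi_s(a)$ in absolute value. The remaining term is
$$D^jF(\eta^\circ)[\mu_1^\circ,\dots,\mu_j^\circ]+\int_0^1D^{j+1}F(\eta^\circ+u\eta')[\eta',\mu_1^\circ,\dots,\mu_j^\circ]\,du .$$
The integral is again at most $C\beta\pi_s(a)$ in absolute value. Since $F$ is constant on the positive multiples of $\pi_s$, the first summand is $F(\pi_s)$ for $j=0$, and zero for $j\ge1$. So the constant function $C\beta\pi_s(a)$ controls $F_t$ to order $k$.

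In each case, taking the infimum over $a$ concludes the proof. ∎

## Appendix C. Proof of the corollary for mixing models (Corollary 7)

For $s>t$, we have
$$\psi_{t,s}(x_t)=G_t(x_t)\int\prod_{u=t+1}^{s-1}f_u(z_u|z_{u-1})\,g_u(z_u)\,dz_u .$$
Only $G_t$ and $f_{t+1}$ depend on $x_t$, so Assumption 1 holds with $\kappa=\rho^2$.

Let $t+2\le s\le T$. Under $\Phi_{t,s}(\delta_{x_t})$, the variables $z_{t+1},\dots,z_{s-1}$ follow the latent chain conditioned on the observations up to time $s-1$. Then $z_s$ is drawn from $q_s$. The kernels of the conditioned chain have the form $K_u(z,dz')\propto f_u(z'|z)b_u(z')\,dz'$ for some positive functions $b_u$. Hence $K_u(z,\cdot)\le\rho^2K_u(\tilde z,\cdot)$ for all $z,\tilde z$. In particular, each $K_u$ multiplies the oscillation of a function by at most $1-\rho^{-2}$.

For a measurable set $A\subseteq E_s$, let $p(z)$ be the conditional probability of $A$ given $z_{s-2}=z$. The oscillation of $p$ is at most $(\rho^2-1)\inf p$. We have $\Phi_{t,s}(\delta_{x_t})(A)=K_{t+1}\cdots K_{s-2}\,p(z_t)$. This function of $z_t$ is at least $\inf p$, and its oscillation is at most $(1-\rho^{-2})^{s-t-2}(\rho^2-1)\inf p$. Therefore
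$$\beta_{t,s}\le(\rho^2-1)(1-\rho^{-2})^{s-t-2}.$$
Summing over $t\le s-2$ and using $\beta_{s-1,s}\le1$ gives $\tau\le2+\rho^4$. Theorem 6 with $\varepsilon=1$ concludes the proof. ∎

## Appendix D. Proof of the theorem on adaptive resampling (Theorem 10)

In this appendix, constants may depend on the model.

**Without ties.** Run the filter that follows the limiting schedule. After merging steps into blocks, it has the form of Section 2.1 and satisfies Assumption 1.

For every block $b$, bounded $f$ and $\delta>0$, the probability that $|\hat\eta_b(f)-\pi_b(f)|>\delta$ is exponentially small in $N$. This follows by induction on $b$. Indeed, Hoeffding's inequality controls $\hat\eta_b(f)-\hat\pi_b(f)$, and $\hat\pi_b(f)$ is a ratio of two averages from the previous block whose denominator is bounded away from zero.

Each effective sample size, divided by $N$, has the form $\hat\eta_b(w_t)^2/\hat\eta_b(w_t^2)$. Outside an event of exponentially small probability, all of them thus lie on the same side of $1/2$ as their limits $e_t$. In that case, the adaptive filter driven by the same random numbers coincides with the scheduled one. This coupling is due to Del Moral et al. (2012).

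For both filters, $\log\hat Z_N$ is bounded uniformly in $N$. Their objectives therefore differ by an exponentially small amount, which is negligible compared with the lower bound in (9).

**With a tie.** Let $X_1$ be Bernoulli with parameter $1/5$, and let $G_1(x)=1+5x$. Let $X_2$ be a uniform sign independent of $X_1$, and let $G_2(x)=1+x/2$. Then $\kappa=6$ and $\tau=1$.

Let $p_N$ be the proportion of ones in the first generation. Before any resampling,
$$N\sum_iW_i^2=R(p_N),\qquad R(p)=\frac{1+35p}{(1+5p)^2}.$$
We have $R(p)>2$ if and only if $(10p-1)(5p-1)<0$. So resampling occurs exactly when $1/10<p_N<1/5$. The weights that enter the second step satisfy $N\sum_iW_i^2=\phi(p_N)$, where $\phi=1$ on $(1/10,1/5)$ and $\phi=R$ elsewhere.

Given these weights, the second factor of $\hat Z_N$ is $1+\frac12\sum_iW_iX_2^i$. The sum $\sum_iW_iX_2^i$ is symmetric and lies in $[-1,1]$. Its variance is $\sum_iW_i^2$, and its fourth moment is at most $3(\sum_iW_i^2)^2$. Expanding the logarithm gives
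$$L_N^{\rm ess}=\mathbb E\log(1+5p_N)-\frac{\mathbb E\,\phi(p_N)}{8N}+O(N^{-2}).$$
By Lemma 2, the first term changes by $O(N^{-2})$ when $N$ increases by one.

Since $R(1/10)=R(1/5)=2$, we can write
$$\phi(p)=\mathbf 1(p\ge1/5)+\mathbf 1(p\le1/10)+\phi_0(p),$$
where $\phi_0$ is Lipschitz on $[0,1]$. Building all the $p_N$ from one Bernoulli sequence gives $|p_{N+1}-p_N|\le1/N$, so $\mathbb E\,\phi_0(p_N)$ changes by $O(1/N)$. The probability that $p_N\le1/10$ is exponentially small. Hence, with $u_N=\mathbb P(p_N\ge1/5)$,
$$L_{N+1}^{\rm ess}-L_N^{\rm ess}=-\frac{u_{N+1}-u_N}{8N}+O(N^{-2}).$$

If five does not divide $N$, then $\lceil N/5\rceil=\lceil(N+1)/5\rceil$. Call this integer $j$. By the de Moivre–Laplace local limit theorem,
$$u_{N+1}-u_N=\frac15\,\mathbb P(Np_N=j-1)\sim\frac{1}{2\sqrt{2\pi N}} .$$
Substituting this into the previous display gives the stated equivalent. ∎
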